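\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[left=24mm,right=24mm,top=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{dsfont}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\mcm}{\mathcal M}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mcd}{\mathcal D}
\newcommand{\mcn}{\mathcal N}
\newcommand{\mbc}{\mathbb C}
\newcommand{\mbz}{\mathbb Z}
\newcommand{\mbf}{\mathbb F}
\newcommand{\id}{\mathds 1}
\newcommand{\ad}{^{\dagger}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\rk}{^{[k]}}
\DeclareMathOperator{\tr}{tr}
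\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Span}{span}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Constant-copy testing of composable state families]{Constant-copy testing of composable state families\\ reduces to generalised Bell sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Product states, stabilizer states, Slater determinants and fermionic Gaussian states can each be tested with a number of copies that does not grow with the system. We ask which other families share this property. Call a family of pure states, on sites of a fixed finite dimension, \emph{composable} if it contains the computational basis and is closed under tensor products, relabelling of sites and computational basis measurements. Suppose that such a family can be tested at every distance $\eps$ with a size-independent number of copies, by arbitrary collective measurements and with two-sided error. We show that it is then tested by a generalised form of Bell sampling, in which a fixed number of copies are measured site by site and a conservation law is checked. This test never rejects a member, and $O(\eps^{-2})$ rounds suffice. The family must also be a complex manifold, and closed under postselection onto its own members. For qubits and for fermionic modes we deduce a classification, with no further symmetry assumed. Such a family is defined by a particle-number superselection rule (possibly trivial), or is the family of all Slater determinants or of all fermionic Gaussian states, or consists of stabilizer states up to single-site unitaries.
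\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
In quantum property testing~\cite{survey} one receives copies of an unknown state, and must decide whether it belongs to a given family or is far from it. For a few families, the number of copies needed is independent of the size of the system. Product states~\cite{HM} and stabilizer states~\cite{GNW} were for some time the main examples. They have now been joined by fermionic Gaussian states and Slater determinants, through the work of West and Larocca~\cite{WL} and the concurrent Refs.~\cite{Rad,Iyer,Briet}, which also treat bosons. In the other direction, the number of copies must grow for matrix product states~\cite{SW} and for phase states of degree at least two~\cite{AAGW}. The general frameworks of Refs.~\cite{WL,Iyer} give sufficient conditions, to be verified one family at a time, and both works raise the question of what else can be tested so cheaply. A related question is why the known tests look so alike. The Gaussianity test, for instance, consists of \emph{Bell sampling}~\cite{Tarabunga,Haug}: two copies are measured mode by mode, and the outcomes must obey a conservation law. Ref.~\cite{WL} shows that no collective measurement beats it by more than a constant factor.\\

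Here we address both questions for \emph{composable} families. These are the families which contain the computational basis states, and which one cannot leave by placing two members side by side, by relabelling the sites, or by measuring a site in the computational basis. The sites may be qudits or fermionic, of any fixed finite dimension. Product, stabilizer, Slater and fermionic Gaussian states all form composable families, as do many variational families, such as Jastrow and Slater--Jastrow states. Call a family \emph{testable} if, for every distance $\eps$, it can be tested with a size-independent number of copies. Our first result (Theorem~\ref{thm:general}) is that every testable composable family is tested by a generalised Bell sampling procedure. If $k$ copies suffice for any tester at all at distance $1/8$, then a site-by-site measurement of $k$ copies accepts members with certainty, and rejects $\eps$-far states with probability at least $\eps^2/18$. Moreover, the family is a compact complex submanifold of the space of states, so that this standing assumption of Ref.~\cite{WL} is forced. Our second result (Theorem~\ref{thm:class}) concerns qubits and fermionic modes. Apart from particle-number superselection rules, a testable composable family is either the Slater family, or the Gaussian family, or is made of stabilizer states up to single-site unitaries. No invariance under linear optics or Clifford gates is assumed; these structures come out of the requirement of testability.\\

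The main idea is to hide a state among many members of the family, by shuffling the sites. We show that a tester with $k$ copies can then notice the hidden state only if it breaks a transversal symmetry of $k$ copies of the family. The link to symmetry groups is a theorem of Schrijver~\cite{Schrijver}. To get the dependence on $\eps$ we take tensor powers of a slightly perturbed member, a device also used in the lower bound of Ref.~\cite{SW}. The result is an analogue of the canonical and proximity-oblivious testers of classical property testing~\cite{GT,GR}. It implies that a testable family is closed under postselection onto its members, and the classification then proceeds by building small gadgets. This part borrows its style, and the route from constant modulus to affine supports and quadratic phases, from dichotomy theorems for counting problems~\cite{CH,CLX,Backens}. Its fermionic step is related to the universality of non-Gaussian states for matchgate computation~\cite{Hebenstreit}. We first treat arbitrary sites, and then specialise to qubits and fermionic modes.

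\section{The general case}\label{sec:gen}
A \emph{site} is a finite-dimensional Hilbert space $V$ with a fixed orthonormal basis, each element of which is declared even or odd. We write $\Pi$ for the corresponding parity operator. For qubits and qudits every basis vector is even. For a fermionic mode, $V=\mbc^2$ with $\ket0$ even and $\ket1$ odd, and $V^{\ot n}$ is the Fock space in the Jordan--Wigner representation. Permutations of sites act with a sign $-1$ for each exchange of two odd basis vectors. A \emph{state} is a unit vector of definite parity. It is convenient to let families contain unnormalised vectors.

\begin{defn}\label{def:comp}
A \emph{family} $\mcm$ is a sequence of closed sets $\mcm_n\subseteq V^{\ot n}$ of vectors of definite parity, each invariant under complex scalars, with $\mcm_0=\mbc$. Their elements are called \emph{members}. The family is \emph{composable} if
\begin{enumerate}[label=(C\arabic*)]
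\item tensor products of members are members;
\item permuting the sites of a member, or applying $\Pi$ to one site, gives a member;
\item every basis vector $\ket x$ of $V$ is a member, and $(\bra x\ot\id)\mcm_n\subseteq\mcm_{n-1}$.
\end{enumerate}
\end{defn}
For qudits, $\Pi$ is the identity. For fermions, its appearance in (C2) says that a relabelling may also change the sign convention of an orbital. For a state $\psi$ let $F(\psi)$ be its largest fidelity with a normalised member, and let $d(\psi)=\sqrt{1-F(\psi)}$ be its trace distance from the family. This is also the Euclidean distance from $\psi$ to the cone $\mcm_n$. Appending a normalised member $g$ cannot bring a state closer to the family:
\begin{equation}\label{eq:append}
d(\psi\ot g)\geq d(\psi).
\end{equation}
Indeed, any normalised member can be written as $h=\sum_xh_x\ot\ket x$ with every $h_x$ a member, and then $|\ip h{\psi\ot g}|\leq\sqrt{F(\psi)}\sum_x\|h_x\||\ip xg|\leq\sqrt{F(\psi)}$.

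\begin{defn}
A family is \emph{testable} if for every $\eps>0$ there is a number $k(\eps)$ with the following property. For every $n$, some measurement on $k(\eps)$ copies of an $n$-site state accepts members with probability at least $2/3$, and accepts states with $d(\psi)\geq\eps$ with probability at most $1/3$.
\end{defn}

We now describe the test. Let $K=V^{\ot k}$, and let $\psi\rk\in K^{\ot n}$ be the vector $\psi^{\ot k}$ with its factors permuted so that the $k$ copies of each site sit together. For vectors of definite parity we have
\begin{equation}\label{eq:replica}
(\psi\ot\phi)\rk=\pm\,\psi\rk\ot\phi\rk,\qquad \big((\bra\phi\ot\id)\psi\big)\rk=\pm\,(\bra{\phi\rk}\ot\id)\psi\rk,
\end{equation}
and the operations in (C2) become the same operations on $K^{\ot n}$. The \emph{replica group} of the family is the compact group
\begin{equation*}
G_k=\{u\in{\rm U}(K):\ u\text{ preserves parity, and }u^{\ot n}g\rk=g\rk\text{ for all $n$ and all }g\in\mcm_n\}.
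\end{equation*}

\begin{defn}
The \emph{$k$-copy Bell test} of $\mcm$ draws $u$ from the Haar measure on $G_k$, and measures the $k$ copies of each site in an eigenbasis of $u$. It accepts if the product of the $n$ observed eigenvalues is one.
\end{defn}
Members always pass. For Gaussian states, $G_2$ contains the rotations which mix the two copies of a mode, and a generic such $u$ gives the test analysed in Ref.~\cite{WL}. For product states, $u=e^{i\theta(\id-{\rm SWAP})}$ with generic $\theta$ gives the test of Ref.~\cite{HM}.

\begin{thm}\label{thm:general}
Let $\mcm$ be a testable composable family, and let $k=k(1/8)$.
\begin{enumerate}[(a)]
\item The $k$-copy Bell test rejects every state $\psi$, on any number of sites, with probability at least $d(\psi)^2/18$. Hence $\lceil18\eps^{-2}\ln(1/\delta)\rceil$ rounds test $\mcm$ at distance $\eps$, with perfect completeness and error at most $\delta$.
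\item The family is closed under postselection: if $g\in\mcm_m$ and $h\in\mcm_{m+n}$, then $(\bra g\ot\id)h\in\mcm_n$.
\item Each $\mcm_n$ is the cone over a smooth complex projective variety, which may be disconnected.
\end{enumerate}
\end{thm}
\begin{proof}
For the moment let $k$ be arbitrary. Let $P_n=\mathbb E_u\,u^{\ot n}$ be the projector onto the $G_k$-invariant vectors of $K^{\ot n}$, and put
\begin{equation*}
r_k(\psi)=\|(\id-P_n)\psi\rk\|^2.
\end{equation*}
The projector onto the fixed space of a unitary $U$ is at most $(2\id+U+U\ad)/4$. Averaging over $U=u^{\ot n}$ shows that the Bell test rejects with probability at least $r_k(\psi)/2$. The proof has four steps:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item We describe the invariant vectors in terms of postselection.
\item We show that invariant vectors can be hidden from every tester, and deduce (b).
\item We use (b) to amplify small distances, which gives (a).
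\item We deduce (c) from (a).
\end{enumerate}

\medskip\noindent
\textit{Step 1.}
Let $W_n=\Span\{g\rk:g\in\mcm_n\}$. These spaces satisfy $W_m\ot W_n\subseteq W_{m+n}$, and are invariant under the signed permutations and under the parity operator of each factor $K$. The signed and the ordinary exchange of two neighbouring factors differ by $(\id+\Pi\ot\id+\id\ot\Pi-\Pi\ot\Pi)/2$, where $\Pi$ is now the parity of $K$. So $W_n$ is invariant under ordinary permutations too.

\begin{lem}\label{lem:inv}
The range of $P_n$ is spanned by the vectors $(\bra w\ot\id)w'$ with $w\in W_m$, $w'\in W_{m+n}$ and $m\geq0$.
\end{lem}
\begin{proof}
These vectors are clearly invariant. For the converse we use Schrijver's theorem~\cite[Theorem~1 and Corollary~1.2]{Schrijver}. It states that if $S$ is a set of tensors with legs in $K$ and $K^*$, and $G$ is the group of all unitaries on $K$ which fix every element of $S$, then every $G$-invariant tensor is obtained from the elements of $S$, their adjoints and the identity by tensor products, contractions and linear combinations. Take $S=\{\Pi\}\cup\bigcup_mW_m$, so that $G=G_k$. In a contracted network whose free legs all lie in $K$, closed loops are scalars, and all other parity operators and crossings can be absorbed into the vectors. What remains has the stated form.
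\end{proof}

\noindent
\textit{Step 2.}
Let $\mcs$ be the channel which applies $\Pi$ to a uniformly random subset of the factors $K$, and then a uniformly random permutation. After the first operation an operator commutes with all the parities, so it makes no difference whether the permutation is signed. In particular $\mcs(X\ot Y)=\mcs(Y\ot X)$, and $\|\mcs(X\ot Y)\|_1\leq\|\mcs(X)\|_1\|Y\|_1$. A \emph{background} is a mixture of projectors $\op{g\rk}{g\rk}$, where the $g$ are normalised members on a common number of sites. Call an operator $X$ on $K^{\ot n}$ \emph{hidden} if
\begin{equation*}
\inf_\beta\|\mcs(X\ot\beta)\|_1=0,
\end{equation*}
where $\beta$ ranges over backgrounds of all sizes, and write $X\sim Y$ if $X-Y$ is hidden. Tensor products of backgrounds are backgrounds. It follows that hidden operators form a linear space, that $X\ot Y$ is hidden whenever $X$ is, and that $X$ is hidden whenever $\beta\ot X$ is for some background $\beta$. For each $n$, fix a background $\sigma_n$ whose support is all of $W_n$.

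\begin{lem}\label{lem:hide}
Every unit vector $\phi$ in the range of $P_n$ satisfies $\op\phi\phi\sim\sigma_n$.
\end{lem}
\begin{proof}
First let $X$ be traceless with range in $W_n$, so that $X=\sigma_nA$ with $\tr\sigma_nA=0$. On $N$ blocks of $n$ sites, let $\bar A$ be the average of the $N$ operators which act as $A$ on one block. Then $\mcs(X\ot\sigma_n^{\ot(N-1)})=\mcs(\sigma_n^{\ot N}\bar A)$, and by Cauchy--Schwarz
\begin{equation*}
\|\sigma_n^{\ot N}\bar A\|_1^2\leq\tr(\sigma_n^{\ot N}\bar A\bar A\ad)=\frac{\tr(\sigma_nAA\ad)}N.
\end{equation*}
So $X$ is hidden, and therefore so is $X\ad$.

Now let $\phi=(\bra w\ot\id)w'$ be as in Lemma~\ref{lem:inv}, with $\|w\|=1$ and $\phi$ not necessarily normalised. Write $w'=w\ot\phi+\sum_iw_i\ot\phi_i$ with $w_i\perp w$. For any $v\in K^{\ot n}$,
\begin{equation*}
\op{w'}{w\ot v}=\op ww\ot\op\phi v+\sum_i\op{w_i}w\ot\op{\phi_i}v.
\end{equation*}
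By the previous paragraph, the left side is $\sim\ip v\phi\,\sigma_m\ot\sigma_n$, while $\op ww\sim\sigma_m$ and $\op{w_i}w\sim0$. Removing the background $\sigma_m$ leaves $\op\phi v\sim\ip v\phi\,\sigma_n$. This relation is linear in $\phi$, so by Lemma~\ref{lem:inv} it holds throughout the range of $P_n$. Taking $v=\phi$ proves the lemma.
\end{proof}

Now take $k=k(\eps)$ and a state with $d(\psi)\geq\eps$. For any background $\beta$, the operator $\mcs(\op{\psi\rk}{\psi\rk}\ot\beta)$ is a mixture of $k$-fold copies of $\eps$-far states, by Eq.~\eqref{eq:append} and (C2). The operator $\mcs(\sigma_n\ot\beta)$ is a mixture of $k$-fold copies of members. Since a tester exists for this number of sites, the two have trace distance at least $1/3$. On the other hand, $\psi\rk$ is at trace distance $\sqrt{r_k(\psi)}$ from some invariant unit vector. Lemma~\ref{lem:hide} and the triangle inequality give
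\begin{equation}\label{eq:ninth}
d(\psi)\geq\eps\quad\Longrightarrow\quad r_{k(\eps)}(\psi)\geq\frac19.
\end{equation}
In particular, a vector $\psi$ of definite parity is a member if and only if $\psi\rk$ is $G_k$-invariant for every $k$. These conditions are polynomial in $\psi$, so $\mcm_n$ is a complex algebraic set. By Eq.~\eqref{eq:replica} they are preserved by postselection onto members, which proves (b).

\medskip\noindent
\textit{Step 3.}
From now on $k=k(1/8)$. We claim that
\begin{equation}\label{eq:linear}
r_k(\psi)\geq d(\psi)^2/9
\end{equation}
for every state, which proves (a). By Eq.~\eqref{eq:ninth} we may assume that $0<d(\psi)<1/8$. Write $\psi\propto g+\xi$, where $g$ is a nearest normalised member and $\xi\perp g$. Then $t=\|\xi\|$ is the Euclidean distance from $g+\xi$ to $\mcm_n$, and $d(\psi)\leq t<1$. Put $N=\lfloor t^{-2}\rfloor\geq t^{-2}/2$ and $\Phi=(g+\xi)^{\ot N}$, so that $\|\Phi\|^2\leq e$.

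Suppose that $d(\psi^{\ot N})<1/8$. Then some member $h$ satisfies $\|h-\Phi\|\leq\eta:=\sqrt e/8$. Postselect all blocks of $h$ except the $i$th onto $g$. By (b) the result is a member. It has the form $\alpha g+\xi_i$, where $\xi_i\perp g$ and $\alpha=\ip{g^{\ot N}}h$ does not depend on $i$. Comparing mutually orthogonal components of $h$ and $\Phi$ gives
\begin{equation*}
|\alpha-1|^2+\sum_{i=1}^N\|\xi_i-\xi\|^2\leq\eta^2.
\end{equation*}
For some $i$ we therefore have $\|\xi_i-\xi\|\leq\sqrt2\,\eta t$. The member $g+\xi_i/\alpha$ is then within $(1+\sqrt2)\eta t/(1-\eta)<t$ of $g+\xi$, which is impossible. So $d(\psi^{\ot N})\geq1/8$. Since $P_{nN}\geq P_n^{\ot N}$, Eq.~\eqref{eq:ninth} yields $1/9\leq r_k(\psi^{\ot N})\leq Nr_k(\psi)$, and Eq.~\eqref{eq:linear} follows.

\medskip\noindent
\textit{Step 4.}
Let $\xi$ lie in the Zariski tangent space of $\mcm_n$ at a normalised member $g$. Then $\xi$ has the parity of $g$, and the polynomial map $\psi\mapsto(\id-P_n)\psi\rk$ is $O(t^2)$ at $g+t\xi$. By Eq.~\eqref{eq:linear}, $g+t\xi$ is within $O(t^2)$ of $\mcm_n$. So the tangent cone at $g$ fills the Zariski tangent space. The tangent cone of a complex variety has the same dimension as the variety at that point~\cite{Whitney}, and hence $g$ is a smooth point.
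\end{proof}

The dependence on $\eps$ and $\delta$ is optimal unless $\mcm$ contains every state. Indeed, for small $\eps$ some state then has $d(\psi)=\eps$, and telling it from its nearest member already takes $\Omega(\eps^{-2}\log(1/\delta))$ copies.

\section{Testing qubits and fermions}\label{sec:class}
We now take the sites to be qubits or fermionic modes. For an integer $r\geq0$, let $\mcn_r$ be the family of vectors whose support consists of strings with Hamming weights all congruent modulo $r$. Thus $\mcn_0$ consists of the states of definite particle number. For fermions $r$ must be even. The family of all states is $\mcn_1$ for qubits and $\mcn_2$ for fermions. The Slater family includes all particle numbers, and the Gaussian family includes both parities.

\begin{thm}\label{thm:class}
Let $\mcm$ be a testable composable family on qubits or on fermionic modes. Then one of the following holds.
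\begin{enumerate}[(a)]
\item $\mcm=\mcn_r$ for some $r$.
\item The sites are fermionic, and $\mcm$ is the family of all Slater determinants or of all Gaussian states.
\item Every normalised member is a stabilizer state up to single-site unitaries. For fermions this refers to the Jordan--Wigner representation, and the unitaries are diagonal.
\end{enumerate}
\end{thm}
The families in (a) and (b) are indeed testable. For (a), measure the weight modulo $r$ on two copies and compare; for (b), see Refs.~\cite{WL,Iyer}. Case (c) contains the product and stabilizer families, but is only a necessary condition.

\begin{proof}
We first collect the tools that Theorem~\ref{thm:general} provides. \emph{Pinning} means fixing the basis values of some sites and removing those sites. It takes members to members, since the signs incurred in moving those sites to the front are undone by parity operators. A \emph{cat} is a vector $\alpha\ket u+\beta\ket{\bar u}$, where $\alpha\beta\neq0$ and $\bar u$ is the complement of the string $u$. Call two points in the support of a member \emph{adjacent} if the smallest subcube containing them contains no third point of the support. Pinning to this subcube leaves a cat. By induction on Hamming distance, any two points of the support are joined by a chain of adjacent ones.

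Call an operator $A:V^{\ot m}\to V^{\ot m'}$ which preserves or reverses parity \emph{free} if $A\ot\id$ and $A\ad\ot\id$ take members to members, for any number of additional sites. A special role will be played by the equality projector
\begin{equation*}
E=\op{00}{00}+\op{11}{11}.
\end{equation*}
By the \emph{marginal} of a member on a set of sites we mean its reduced density matrix, after permuting those sites to the front. The following lemma, and the others in this section, are proved in Appendix~\ref{app}.

\begin{restatable}{lem}{lemfree}\label{lem:free}
Members, permutations and $\Pi$ are free, and the free operators are closed under scalar multiples, composition, tensor products, adjoints and limits. Every marginal $\rho$ of a member is free, as are its complex powers $\rho^z$ (taken on its support) and in particular its support projector. If some cat on at least three sites is a member, then $E$ is free.
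\end{restatable}

Say that $\mcm$ is \emph{biased} if some member has a one-site marginal which is neither pure nor maximally mixed. The rest of the proof has three steps:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item We show that a biased family satisfies (a) or (b).
\item For an unbiased family, we determine the moduli of the amplitudes.
\item We determine their phases, which gives (c).
\end{enumerate}

\medskip\noindent
\textit{Step 1.}
Suppose that a one-site marginal $\rho$ has two distinct nonzero eigenvalues. Multiples of the powers $\rho^z$, and their limits, give every operator which is diagonal in the eigenbasis of $\rho$. We call these operators \emph{filters}; they are all free. For fermions the eigenbasis is the occupation basis. For qubits we write $\ket0,\ket1$ for the eigenbasis until the end of this step. Its vectors are members, as we see by filtering the site in question and pinning the others. By Theorem~\ref{thm:general}(b) we may therefore pin in this basis.

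Filters let us choose the two coefficients of a cat at will. More importantly, they magnify tangent vectors of the family into finite displacements. As the family is smooth, tangent vectors can be added, and this gives a superposition principle.

\begin{restatable}{lem}{lemlinear}\label{lem:linear}
Let $\mcm$ be biased. For each nonzero member $g$, the set $L_g=\{\xi:\ket0g+\ket1\xi\in\mcm\}$ is a linear space of members, and the same holds with $\ket0$ and $\ket1$ exchanged. Moreover $\ket{01}+\ket{10}$ is a member, and the splitter
\begin{equation*}
S:\quad\ket0\mapsto\ket{00},\qquad\ket1\mapsto\ket{01}+\ket{10}
\end{equation*}
is free.
\end{restatable}

So a biased family allows particles to move between sites. If it also allows the interaction $E$, then nothing but a conservation law can constrain it.

\begin{restatable}{lem}{lemsector}\label{lem:sector}
If $\mcm$ is biased and $E$ is free, then $\mcm=\mcn_r$ for some $r$.
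\end{restatable}

Whether the interaction can be avoided depends on the statistics. Networks of splitters compute determinants for fermions and permanents for qubits, and only the determinant is multiplicative.

\begin{restatable}{lem}{lemgauss}\label{lem:gauss}
If $\mcm$ is biased and $E$ is not free, then the sites are fermionic, and $\mcm$ is the family of all Slater determinants or of all Gaussian states.
\end{restatable}

It remains to return to the original basis in the case of qubits. If $r=1$ the basis does not matter. Otherwise the only one-site members of $\mcn_r$ are the multiples of the two basis vectors, so by (C3) the two bases agree up to order and phases. This completes the biased case.

\medskip\noindent
\textit{Step 2.}
Now suppose that every one-site marginal of every member is pure or maximally mixed. Call a function on $\mbf_2^n$ \emph{flat} if it is zero, or if its support is an affine subspace on which its modulus is constant.

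\begin{restatable}{lem}{lemflat}\label{lem:flat}
Let $\mcm$ be unbiased. Then either every member is a product of one-site states and (for qubits) maximally entangled pairs, or there is an orthonormal basis of $V$ in which the following hold.
\begin{enumerate}[(i)]
\item Every free positive semidefinite operator is a multiple of a projector.
\item The matrix of every free operator, and in particular every member, is flat.
\item Either $E$ is free, or the basis is the original one and every one-site member is a multiple of a basis vector.
\end{enumerate}
For fermions the basis is always the original one.
\end{restatable}

The first alternative already implies (c), so we assume the second and work in its basis.

\medskip\noindent
\textit{Step 3.}
For a nonvanishing function $\omega$ on an affine space over $\mbf_2$, put
\begin{equation}\label{eq:B}
B_v(a,b)=\frac{\omega(v)\,\omega(v+a+b)}{\omega(v+a)\,\omega(v+b)}.
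\end{equation}
We call $\omega$ \emph{quadratic} if this does not depend on $v$. In that case $B$ is a symmetric bicharacter, and in coordinates $\omega(v)$ is a constant multiple of $\prod_ji^{c_jv_j}\prod_{j<l}(-1)^{c_{jl}v_jv_l}$ for some integers $c_j,c_{jl}$. A state whose amplitudes are quadratic on an affine support is a stabilizer state~\cite{DM}. The next lemma therefore gives (c), and completes the proof.

\begin{restatable}{lem}{lemphase}\label{lem:phase}
Under conditions \textup{(i)--(iii)} of Lemma~\ref{lem:flat}, the amplitudes of every nonzero member of an unbiased family become quadratic on its support after applying diagonal single-site unitaries.
\end{restatable}
\end{proof}

For families which do not depend on the phase conventions of the sites, the classification is exact.

\begin{cor}\label{cor:phase}
Let $\mcm$ be a composable family which is invariant under diagonal single-site unitaries. On qubits, $\mcm$ is testable if and only if it is the family of basis states, the family of product states, or some $\mcn_r$. On fermionic modes, it is testable if and only if it is the family of basis states, of Slater determinants or of Gaussian states, or some $\mcn_r$.
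\end{cor}
\begin{proof}
Basis states are tested by measuring two copies and comparing, and the other families were discussed above. Conversely, if $\mcm$ is testable then each $\mcm_n$ is algebraic, so it is invariant under all diagonal single-site operators. If some member has a one-site marginal of rank two, such an operator makes its eigenvalues unequal, and Step~1 applies. Otherwise the members are the products of elements of $\mcm_1$, which consists either of the multiples of the basis vectors or of all vectors.
\end{proof}

For example, consider the closure of the set of Jastrow states $\sum_x\exp(\sum_{i\leq j}J_{ij}x_ix_j)\ket x$ with complex $J_{ij}$, or of the set of Slater determinants multiplied by such a factor. Both families satisfy the hypotheses of Corollary~\ref{cor:phase}. The first contains entangled states, the second contains non-Gaussian states, and both have polynomial dimension, unlike $\mcn_r$. So neither is testable.

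\section{Discussion}
For composable families, the existence of any size-independent tester has strong consequences. It provides a one-sided test which acts on one site at a time, has the optimal dependence on the distance, and is determined by a single compact group. The optimality of Bell sampling for fermionic Gaussian states~\cite{WL} is thus an instance of a general fact, once testability is known. Our results do not replace the soundness proofs of Refs.~\cite{HM,GNW,WL,Rad,Iyer,Briet}, which establish that hypothesis. They show that, for composable families of qubits and fermionic modes, the only further examples are superselection rules and families of stabilizer states up to single-site unitaries.\\

Several questions remain. We have not listed the families in Theorem~\ref{thm:class}(c) which are testable. For a family that is not testable, we show only that the number of copies is unbounded at some fixed distance, and give no growth rate. Theorem~\ref{thm:general} holds for sites of any finite dimension, but our classification is confined to dimension two, and bosonic modes are not covered by either theorem. Finally, the hiding argument relies on shuffling the sites, so it says nothing about families tied to a fixed geometry.

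\appendix
\section{Remaining details}\label{app}
\noindent
This appendix proves the lemmas of Section~\ref{sec:class}. Throughout, $\mcm$ is a testable composable family on qubits or fermionic modes.

\lemfree*
\begin{proof}
Members, viewed as maps $\mbc\to V^{\ot n}$, are free by (C1) and Theorem~\ref{thm:general}(b). Composing $A\ot\id$ with permutations on both sides gives $\id\ot A$, up to parity operators. This proves closure under tensor products, and the other closure properties are immediate.

Let $g=\sum_is_i\,\alpha_i\ot\beta_i$ be a Schmidt decomposition of a member into vectors of definite parity. Given $v$, form $v\ot g$, exchange the two halves of $g$, and postselect the leading sites onto $g$. The result is $\sum_i\pm s_i^2\ip{\alpha_i}v\,\alpha_i$, with a minus sign exactly when $\alpha_i$ and $\beta_i$ are both odd. If $g$ is odd this never happens, and if $g$ is even the sign is the parity of $\alpha_i$. So the marginal $\rho$ is free.

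Since each $\mcm_n$ is algebraic, the condition that $A\ot\id$ take members to members is given by polynomial equations in $A$. A polynomial evaluated at $\rho^z$ is a finite sum $\sum_\mu c_\mu\mu^z$ over distinct $\mu>0$. If it vanishes at all positive integers $z$, then every $c_\mu$ is zero. So $\rho^z$ and its adjoint $\rho^{\bar z}$ take members to members for every $z$.

Finally, a cat on at least three sites has two sites which carry equal bits. Its marginal on them has support projector $E$.
\end{proof}

\lemlinear*
\begin{proof}
The elements of $L_g$ are members by pinning, and $L_g$ is closed under scalars by filtering. If $\xi_1,\xi_2\in L_g$, then $\ket1\xi_1$ and $\ket1\xi_2$ are tangent to the family at $\ket0g$. By Theorem~\ref{thm:general}(c) so is their sum, and there are members $\ket0g+t\ket1(\xi_1+\xi_2)+O(t^2)$. Apply $\diag(1,1/t)$ to the first site and let $t\to0$. This gives $\xi_1+\xi_2\in L_g$. The mirror statement has the same proof.

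Next we find a cat on at least two sites. Take a member $\sum_xp_x\ot\ket x$ whose first site has a marginal of rank two, and choose $x,y$ at minimal Hamming distance such that $p_x,p_y\in\mbc^2$ are linearly independent. Every other $p_z$ in the subcube spanned by $x$ and $y$ is parallel to both, and so vanishes. Pinning leaves $p\ot\ket u+q\ot\ket{\bar u}$, with $p,q$ independent one-site members. If they are multiples of basis vectors, this is the required cat. Otherwise the sites are qubits, and filtering shows that $\mcm_1=\mbc^2$. Postselect all but one of the sites of $u$ onto $\ket0+\ket1$. After reordering, and possibly exchanging the names $p$ and $q$, we get the member $\ket0p+\ket1q$. Now $L_p$ contains both $p$ and $q$, so we can replace $q$ by a basis vector independent of $p$. By the mirror argument we can then replace $p$ by the other basis vector, which gives a cat.

So some $\ket0\ket u+\ket1\ket{\bar u}$ is a member, with $u$ of length $m\geq1$. Put $g=\ket{u,u_m}$. Then $L_g$ contains $\ket{\bar u,u_m}$, and also the string obtained from it by exchanging the last two sites. Their sum is a basis vector tensored with $\ket{01}+\ket{10}$, which is therefore a member. By the mirror statement with $g=\ket{00}$, so is $w=\ket1\ket{00}+\ket0(\ket{01}+\ket{10})$. Postselecting the first two sites of $v\ot w$ onto $\ket{01}+\ket{10}$ gives $Sv$.
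\end{proof}

\lemsector*
\begin{proof}
Say that the cat $\ket u+\ket{\bar u}$ has type $(a,b)$ if $u$ has $a$ zeros and $b$ ones. Let $\mathcal C$ be the set of types of cats in the family. It is symmetric and contains $(1,1)$. Take two cats, and apply $E$ to one site of each, chosen so that their strings $u$ have equal bits there. The result is a cat whose type is the sum of the two types. In this way we can add $(1,1)$ to any type, after which we can add any other type. Postselection onto $\ket{01}+\ket{10}$ subtracts $(1,1)$. Hence the differences $a-b$ form a subgroup $r\mbz$, and $\mathcal C$ contains every $(a,b)\neq(0,0)$ with $a-b\in r\mbz$.

Adjacent points in the support of a member have weights congruent modulo $r$, so $\mcm\subseteq\mcn_r$. Conversely, $\ket x+\ket y$ is a member whenever $x$ and $y$ have congruent weights, since for $x\neq y$ it is a cat tensored with a basis vector. Let $\psi\in\mcn_r$ be nonzero, fix $x_0$ in its support, and put $g=\ket{x_0,1}$. For every $x$ in the support, the strings $(0,x_0,1)$ and $(1,x,0)$ have congruent weights, so $\ket{x,0}\in L_g$. By Lemma~\ref{lem:linear}, $\psi\ot\ket0$ is a member, and hence so is $\psi$.
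\end{proof}

\lemgauss*
\begin{proof}
Given an $m'\times m$ matrix $A$, we build a free operator $\Gamma(A)$ as follows. Split each input site $j$ into $m'$ sites $(i,j)$ using $S$, and apply the filter $\diag(1,A_{ij})$ to the site $(i,j)$. Then permute the sites, and merge those with a common $i$ using $S\ad$.

For qubits and $m=m'=2$, the operator $\Gamma(A)$ acts on the sectors of weight $0$, $1$ and $2$ as $1$, $A$ and $\per A$. Choose $A$ with $\per A=1$ and $\det A=s\neq0$. Then $\per A^{-1}=s^{-2}$, so $\Gamma(A^{-1})\Gamma(A)=\diag(1,1,1,s^{-2})$. Applying the filter $\diag(1,s)$ to both sites gives $\diag(1,s,s,1)$, which tends to $E$ as $s\to0$. So the sites must be fermionic.

For fermions, each stage of the construction is the second quantisation of a linear map, and so $\Gamma(A)$ is the second quantisation of $A$. Applying it to $\ket{1\cdots1}$ shows that all Slater determinants are members. Also, $\id+t\,a_i\ad a_j$ is free for $i\neq j$, being of the form $\Gamma(A)$. If $\ket{00}+\ket{11}$ is a member, then $\id+t\,a_i\ad a_j\ad$ and its adjoint are free as well: prepare $\ket{00}+t\ket{11}$ on two new modes, and use a suitable $\Gamma(A)$ to merge them into the modes $i$ and $j$.

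Now take a nonzero member $\psi$ and a string $x$ in its support. Put $b_i=a_i\ad$ if $x_i=0$, and $b_i=a_i$ otherwise. Choose $T=\sum_{i<j}t_{ij}b_ib_j$ such that $\ip x\psi\,T\ket x$ is the part of $\psi$ at Hamming distance two from $x$. Then $e^{-T}=\prod_{i<j}(\id-t_{ij}b_ib_j)$ is free. Indeed, if $t_{ij}\neq0$ and $x_i=x_j$, then pinning and filtering $\psi$ shows that $\ket{00}+\ket{11}$ is a member. The member $e^{-T}\psi$ has $x$ in its support, but no string at distance two from $x$. As $E$ is not free, every cat in the family has two sites, by Lemma~\ref{lem:free}. So $x$ is adjacent to nothing, and $\psi\propto e^T\ket x$.

We use two standard facts about Gaussian states, or pure spinors~\cite{Chevalley}. Exponentials of complex quadratic operators take them to multiples of Gaussian states. Also, each of them is a multiple of $\exp(\sum_{i<j}z_{ij}a_i\ad a_j\ad)$ applied to a Slater determinant. By the first fact, all members are Gaussian. If they all have definite particle number, then by the second fact $\mcm$ is the Slater family. Otherwise some member has adjacent points of different weights, so $\ket{00}+\ket{11}$ is a member. The second fact then shows that every Gaussian state is a member.
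\end{proof}

The last two proofs use the following notation. Once a basis is fixed, let $\mcd$ be the set of functions $D$ on $\mbf_2^n$, for all $n$, such that $\diag(D)$ is free. It is closed under products, complex conjugation, permuting variables and adding dummy variables. If some member has a maximally mixed site, then $\mcd$ is also closed under summing over a variable. To see this, prepare that member, let that site play the role of the variable, and postselect onto the member. For qubits the same construction gives the partial trace of any free operator. Finally, if $E$ is free, then
\begin{equation}\label{eq:gh}
g\bar h\in\mcd\qquad\text{for all }g,h\in\mcm_n,
\end{equation}
where the product is pointwise. Indeed, given $v$, form $g\ot v$, apply $E$ to each pair of corresponding sites, and postselect the first $n$ sites onto $h$.

\lemflat*
\begin{proof}
Assume that the first alternative fails. We begin by choosing a basis which satisfies (iii), and in which some cat on at least two sites is a member.

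If every one-site member is a multiple of a basis vector, as is always the case for fermions, we keep the original basis. Pinning a member with more than one point in its support gives the cat.

Otherwise the sites are qubits. Tensor factors of members are members, by pinning. Let $g$ be a member on $n\geq3$ sites which does not factorise, with $n$ minimal. Its first site is maximally mixed, so we may write $g=\ket0g_0+\ket1g_1$ with $g_0,g_1$ orthonormal. By minimality, both are products of one-qubit states and maximally entangled pairs. Let $e$ be one of the normalised factors of $g_0$, say $g_0=e\ot g_0'$. Postselecting $g$ onto $e$ gives $\ket0g_0'+\ket1(\bra e\ot\id)g_1$. Here $(\bra e\ot\id)g_1$ is orthogonal to $g_0'$, so its norm is $0$ or $1$, because the family is unbiased. Norm $1$ would make $e$ a factor of $g$. So $(\bra e\ot\id)g_1=0$, and the same holds with $g_0$ and $g_1$ exchanged.

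We claim that some two-site marginal of $g$ has support $\Span\{a_0\ot b_0,\,a_1\ot b_1\}$, for orthonormal bases $\{a_0,a_1\}$ and $\{b_0,b_1\}$. If one of $g_0,g_1$ has a one-qubit factor, then the other has the orthogonal state at that site, and we take this site together with the first. If not, let $e$ be a pair of $g_0$. The marginal of $g_1$ on the sites of $e$ is not of full rank, so these sites also form a pair $e'$ of $g_1$, with $e'\perp e$. Then $e'=(U\ot\id)e$ for a traceless unitary $U$, and diagonalising $U$ puts $\Span\{e,e'\}$ in the claimed form. The projector $R$ onto this support is free, and $\tr_3(R_{13}R_{23})$ is $E$ in the basis $\{a_0,a_1\}$. We choose this basis. There are at least three one-site members up to scale, so one of them, say $v$, has full support in it, and $E(v\ot v)$ is a cat. As the family is unbiased, the two amplitudes of any such $v$ have equal moduli. In particular the algebraic cone $\mcm_1$ is not all of $\mbc^2$.\\

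In both cases, then, $\mcm_1$ consists of finitely many lines. By induction the same is true of $\mcm_n$. Indeed, fix $g_0$ and $g_1$ from a finite list of normalised representatives of the lines in $\mcm_{n-1}$. The set of $\lambda\in\mbc$ for which $\ket0g_0+\lambda\ket1g_1$ is a member, in the original basis, is algebraic. If $g_0=g_1$ it is finite, by the case $n=1$. If $g_0\neq g_1$, its nonzero elements have modulus one because the family is unbiased, so it is again finite.

The two coefficients of our cat have equal moduli. Apply a free operator $A$ on $m$ sites to the first sites of $m$ copies of the cat. The amplitudes of the resulting member are, up to phases and a common factor, the matrix entries of $A$, placed on the image of an injective affine map. Since this member depends linearly and injectively on $A$, there are finitely many free operators of each size, up to scale. Applying this to the powers of a positive semidefinite operator gives (i). The construction also shows that it is enough to prove (ii) for members.\\

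Let $x$ be distributed according to $|g(x)|^2$, for a normalised member $g$. Let $I$ be a maximal set of sites such that $x_I$ is uniform on $\mbf_2^I$. We must show that each $x_j$ with $j\notin I$ is an affine function of $x_I$.

Suppose first that we kept the original basis. After any pinning, the site $j$ is maximally mixed or in a basis state. So the average of $f(x_I)=\mathbb E[(-1)^{x_j}\mid x_I]$ over any subcube lies in $\{0,\pm1\}$. Considering points and edges, we see that $f$ is either identically zero, which contradicts maximality, or $\pm1$-valued. It then takes the value $-1$ an even number of times on each two-dimensional face, so $x_j$ is affine in $x_I$.

In the other case $E$ is free. By Eq.~\eqref{eq:gh}, all marginal distributions of $x$ lie in $\mcd$, and by (i) they are uniform on their supports. Hence, for every set $J$ of sites, the number of values of $x_j$ compatible with a possible value of $x_J$ does not depend on that value. For $J=I$ this number is one, by maximality, so $x_j=f(x_I)$ for some Boolean function $f$. For $J=I\setminus\{i\}$ we learn that flipping $x_i$ either always or never changes $f$. So $f$ is affine.
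\end{proof}

\lemphase*
\begin{proof}
Let $g$ be a member with support $x_0+L$, where $L$ is a linear code. Put $\omega(v)=g(x_0+v)/g(x_0)$ for $v\in L$, and define $B$ by Eq.~\eqref{eq:B}. We must show that $\omega$ is a quadratic function times a \emph{local phase} $\prod_j\lambda_j^{v_j}$, with $|\lambda_j|=1$. Reordering fermionic modes multiplies $\omega$ by a quadratic sign, and so multiplies $B$ by a bicharacter. This affects none of the claims below, so we reorder freely.

\medskip\noindent
\textit{Case 1: $E$ is free, and $L$ has no basis of words with disjoint supports.}
The distinct nonzero coordinate functionals on $L$ are then linearly dependent. A minimal dependency involves at least three sites, and the marginal of $|g|^2$ on them is a multiple of the indicator $R(x_1,x_2,z)$ of a single parity check. In particular $g$ is entangled, so $\mcd$ is closed under summation. By Eq.~\eqref{eq:gh} it contains $\sum_zR(x_1,x_2,z)R(x_3,x_4,z)$, which is a multiple of the indicator of $x_1+x_2+x_3+x_4=0$.

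We first show that every nonzero $D\in\mcd$ is quadratic on its support $A$. By (ii), $A$ is affine and we may assume that $|D|=1$ on $A$. Using the parity check to introduce sums of three variables, we see that $\mcd$ contains the function
\begin{equation*}
H(x,y,z)=|D(x)D(y)D(z)|^2\sum_wD(w)\,\overline{D(w+x+y)}\;\overline{D(w+x+z)}\,D(w+y+z).
\end{equation*}
On $A^3$ it equals $|A|$ whenever $y=x$ or $z=x$. These points affinely span $A^3$, and $H$ is flat, so $|H|=|A|$ throughout $A^3$. The $|A|$ nonzero summands are therefore equal, which says that $D$ is quadratic.

Now put $T(a,b,c)=B_c(a,b)/B_0(a,b)$. Thus $\omega$ is quadratic if and only if $T=1$. Let $\tau_1,\ldots,\tau_N$ and $\tau'_1,\ldots,\tau'_N$ be two lists in $L^3$ such that, at each site $j$, the two lists of bit triples are rearrangements of one another. We claim that
\begin{equation}\label{eq:lists}
\prod_iT(\tau_i)=\prod_iT(\tau_i').
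\end{equation}
For $t\in\mbf_2^3$ and $\tau=(a,b,c)$ write $t\cdot\tau=t_1a+t_2b+t_3c$. By assumption, a single permutation $\pi$ of the sites of $g^{\ot N}$ takes the string $(x_0+t\cdot\tau_i')_i$ to $X(t)=(x_0+t\cdot\tau_i)_i$, for every $t$. By Eq.~\eqref{eq:gh}, $D=g^{\ot N}\,\overline{\pi g^{\ot N}}$ lies in $\mcd$, so $D(X(t))$ is a quadratic function of $t$. Up to a constant and a quadratic sign, it equals $\prod_i\omega(t\cdot\tau_i)/\omega(t\cdot\tau_i')$. This proves Eq.~\eqref{eq:lists}.

Eq.~\eqref{eq:lists} says that the homomorphism $\mbz[L^3]\to{\rm U}(1)$ defined by $T$ is trivial on the kernel of the natural map $\mbz[L^3]\to\bigoplus_j\mbz[\mbf_2^3]$. Here $\mbz[\,\cdot\,]$ denotes the free abelian group on a set. Since ${\rm U}(1)$ is divisible, the induced homomorphism on the image extends to the whole direct sum. Hence
\begin{equation*}
T(a,b,c)=\prod_j\theta_j(a_j,b_j,c_j)
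\end{equation*}
for some functions $\theta_j:\mbf_2^3\to{\rm U}(1)$. We have $T=1$ whenever one argument is zero. So $T$ is unchanged if we replace it by its alternating product over the eight ways of setting arguments to zero. Doing the same to each $\theta_j$ gives $T(a,b,c)=\prod_j\alpha_j^{a_jb_jc_j}$, for some phases $\alpha_j$. This is also the function $T$ of the local phase $\prod_j\lambda_j^{v_j}$, if $\lambda_j^4=\alpha_j$. Dividing $\omega$ by that local phase leaves a quadratic function.

\medskip\noindent
\textit{Case 2: otherwise.}
Call a nonzero word of $L$ \emph{minimal} if its support is minimal under inclusion. Every word is a sum of minimal words with disjoint supports. We first observe that $L$ is a direct sum of codes on disjoint blocks of sites, each of which is a repetition code or the code of all even-weight words. This is clear if $L$ has a basis of words with disjoint supports. If it does not, then $E$ is not free. By (iii) we are then in the original basis, so we can pin, and each minimal word gives a cat on its support. By (iii) and Lemma~\ref{lem:free} this cat has exactly two sites. A code spanned by words of weight two is a direct sum of even-weight codes.

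Let $a$ be a minimal word, and let $L_a$ be the space of words whose support is disjoint from that of $a$. Take $v\in L$ and $b\in L_a$, and consider the marginal of $g$ on the sites outside the support of $a$. Its entry between the restrictions of $x_0+v+b$ and $x_0+v$ has modulus proportional to $|1+B_v(a,b)|$. This marginal is flat by (ii). So $B_v(a,b)=\pm1$, and the set of $b\in L_a$ with $B_v(a,b)=1$ is affine. For $b,c\in L_a$ we have
\begin{equation}\label{eq:cocycle}
B_{v+c}(a,b)=B_v(a,b+c)/B_v(a,c).
\end{equation}
If $B_v(a,c)=-1$, the same conclusion for $v+c$ therefore shows that the set where $B_v(a,\cdot)=-1$ is affine too. Two affine subspaces which partition $L_a$ are the cosets of a hyperplane. Hence $B_v(a,\cdot)$ is a character of $L_a$, and by Eq.~\eqref{eq:cocycle} it is unchanged when $v$ is shifted by $L_a$.

Now let $a,b$ be minimal words with disjoint supports. We claim that $B_v(a,b)$ does not depend on $v$. By symmetry in $a$ and $b$, it is unchanged by shifts in $L_a+L_b$. This is all of $L$, except when $a$ and $b$ together fill an even-weight block of four sites, in which case it has index two. In that case pin all the other sites, and take the marginal on the support of $a$. It is a direct sum of two $2\times2$ matrices, one for each coset. Up to a common factor, each has eigenvalues $(4,0)$ if $B_v(a,b)=1$, and $(2,2)$ if $B_v(a,b)=-1$. By (i) the two signs agree, which proves the claim. We write $B(a,b)$ for this sign.

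It remains to normalise $\omega$ by local phases and quadratic signs, which preserve all the properties just established. In an even-weight block of at least three sites, put $\omega_{ij}=\omega(e_i+e_j)$, where $e_i$ is the $i$th unit word. For distinct $i,j,l,m$ in the block, evaluating at $v=e_i+e_l$ gives
\begin{equation}\label{eq:cross}
B(e_i+e_j,\,e_l+e_m)=\frac{\omega_{il}\,\omega_{jm}}{\omega_{jl}\,\omega_{im}}.
\end{equation}
The square of this ratio is one, and so $\omega_{ij}^2=\mu_i\mu_j$ for some phases $\mu_i$. Indeed, we can solve these equations on the first three sites and put $\mu_l=\omega_{1l}^2/\mu_1$ for the others; the remaining equations then follow from the square of Eq.~\eqref{eq:cross}. Thus $\omega_{ij}=\pm\lambda_i\lambda_j$, where $\lambda_i^2=\mu_i$. Dividing by a local phase and by signs $(-1)^{v_iv_j}$, we make every $\omega_{ij}$ equal to one. In a repetition block, a single local phase makes $\omega$ equal to one on the nonzero word. Now $\omega=1$ on all minimal words, and $B(a,b)=1$ for disjoint minimal words in the same block, by Eq.~\eqref{eq:cross}.

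For two different blocks with codes $L'$ and $L''$, choose bases of minimal words, and let $\chi$ be the bicharacter of $L'\times L''$ which agrees with $B$ on these bases. The function $B_0$ is multiplicative in either argument when the other is a minimal word, so $\chi$ agrees with $B$ on all pairs of minimal words. For each pair of blocks, divide $\omega$ by the quadratic sign $\chi(v',v'')$, where $v'$ and $v''$ are the components of $v$. We still have $\omega=1$ on minimal words, and now $B_v(a,b)=1$ for all disjoint minimal words $a,b$ and all $v$. Writing a word as a sum of disjoint minimal words and inducting on their number gives $\omega=1$.
\end{proof}

\end{document}
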